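# Beyond 1 − 1/e for the Multimode Covering Location Problem with at Most K Facilities per Mode

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Multimode Covering Location Problem* asks to open a prescribed number of facilities of each type, or *mode*, in sites of limited capacity, so as to cover as much demand as possible. The guarantees of Colombo, Cordone and Lulli deteriorate as the number of modes or sites grows, and the best general factor known to us is $1-1/e$. We give two randomized algorithms that improve on it in terms of the largest number $K$ of facilities in one mode.

The first runs in expected polynomial time on every feasible instance and always achieves the factor $1-(1-1/K)^K$. This matches the integrality gap of the linear relaxation. The second applies when there are at least as many sites as facilities. It runs in time $L^{O(K)}$ on inputs of length $L$ and achieves, in expectation, $1-1/e+\delta$ for a very small absolute constant $\delta>0$. On these instances, therefore, the factor attainable in polynomial time for each fixed $K$ stays bounded away from $1-1/e$.

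## 1 Introduction

Covering location models choose sites for a limited number of facilities so that as much demand as possible lies within their reach. The basic model is the *Maximal Covering Location Problem* (*MCLP*) of Church and ReVelle [6]. With $k$ facilities, the greedy algorithm approximates it within
$$\gamma_k=1-\left(1-\frac1k\right)^k,$$
which is also the worst-case ratio between the optimum and its linear relaxation [8]. The sequence $\gamma_k$ decreases to $1-1/e$.

Colombo, Cordone and Lulli [7] introduced the *Multimode Covering Location Problem* (*MM-CLP*). Each mode $m\in M$ has $K_m$ facilities, and each site $j\in J$ can host at most $b_j$ modes. Write $K=\max_m K_m$ and $b_{\min}=\min_j b_j$. Their Theorem 1 gives, under a coverability assumption, a factor that is at most $K/|J|$. Their Theorem 2 gives the factor
$$\frac{b_{\min}}{|M|}\,\gamma_K .$$
(It is printed with $\min_m K_m$ in place of $K$. Since $\gamma_k$ is decreasing, the argument supports the form above.)

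Xu [20] later studied a task assignment model that contains the *MM-CLP* with the $K_m$ read as upper bounds. He obtained the factor $1-1/e$ by the dependent rounding of Gandhi *et al.* [13], and we know of no better general guarantee. For a single mode, better factors are also known when each demand center has few covering sites [1], and when a constant fraction of the sites is opened [12].

A related line of work concerns welfare maximization with submodular valuations and demand queries. Feige and Vondrák [11] exceeded $1-1/e$ by a small constant, and their factor was recently raised to $0.64443$ [21]. These results put no bound on the size of a bundle. Building such a bound into a coverage valuation can destroy submodularity. The valuation remains fractionally subadditive, but for that class the configuration relaxation has gap $1-1/e$ [10].

In this paper we prove two results.

* Theorem 1 removes the factor $b_{\min}/|M|$. The single-mode guarantee $\gamma_K$ is attained in expected polynomial time, for any number of modes and any capacities. It exceeds $1-1/e$ for every $K$, and equals $3/4$ for $K=2$ and $19/27$ for $K=3$.
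* Theorem 2 gives an improvement that does not vanish as $K$ grows. If $\sum_m K_m\le |J|$, or if the $K_m$ are upper bounds, the expected factor $1-1/e+10^{-15}$ is attained in time $L^{O(K)}$, where $L$ is the input length. The constant is of theoretical interest only.

Section 2 states the model and the limits to its approximability. Sections 3 and 4 present the two algorithms and their analysis. Section 5 lists some open questions.

## 2 Mathematical model

Let $I$ be the set of demand centers. We call a pair $(i,m)\in I\times M$ a *row*. It has a rational weight $w_{im}\ge0$ and a set $A_{im}\subseteq J$ of sites that can cover it. The numbers $K_m\le|J|$ and $b_j\le |M|$ are positive integers. For $A\subseteq J$ we write $x_m(A)=\sum_{j\in A}x_{jm}$, and similarly for other vectors indexed by sites. The formulation of [7] is

$$\max z=\sum_{i\in I}\sum_{m\in M}w_{im}y_{im}\tag{1a}$$
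$$y_{im}\le x_m(A_{im})\qquad i\in I,\ m\in M\tag{1b}$$
$$x_m(J)=K_m\qquad m\in M\tag{1c}$$
$$\sum_{m\in M}x_{jm}\le b_j\qquad j\in J\tag{1d}$$
$$x_{jm},\,y_{im}\in\{0,1\}.\tag{1e}$$

Here $x_{jm}=1$ opens a facility of mode $m$ in site $j$, and $y_{im}=1$ marks a covered row. We consider only feasible instances and denote the optimum by $z^*$.

The *linear relaxation* lets all variables range in $[0,1]$, and its optimum is $z_{LP}$. Constraints (1c) and (1d) are totally unimodular. Hence every fractional $x$ satisfying them is a convex combination of feasible integer solutions.

The version with "$\le$" in (1c) reduces to (1) by adding $\sum_mK_m$ sites that cover nothing.

### 2.1 Complexity and approximation properties

Two lower bounds hold already for one mode. For every constant $\delta>0$, reaching the factor $1-1/e+\delta$ is $\mathcal{NP}$-hard when $K$ is part of the input [9]. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), it cannot be reached in time $g(K)L^{o(K)}$ for any function $g$ [16]. Under Gap-ETH, then, the improvement in Theorem 1 must vanish as $K$ grows, and the exponent in Theorem 2 has the optimal order.

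For fixed $K$ the *MCLP* is solved by enumeration. A routine reduction shows that the multimode problem remains hard.

**Proposition 1** *The* MM-CLP *is APX-hard even if $K=2$ and all $b_j=1$.*

**Proof.** MAX-3SAT is APX-hard when every clause has three literals and every literal occurs exactly twice [4]. Given such a formula on $n$ variables, create a site for each of the $4n$ occurrences. Each clause is a mode with one facility and one row, covered by its three occurrences. Each variable is a mode with two facilities and four rows, one for each pair of a positive and a negative occurrence, covered by that pair. All weights are one.

Given an assignment, place each variable mode on the occurrences of its false literal, and each satisfied clause on one of its true occurrences. The remaining facilities fit in empty sites. The value is at least $4n$ plus the number of satisfied clauses.

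Conversely, take any solution. Suppose that $s$ positive and $t$ negative occurrences of a variable host their own clause modes. Then at least $st$ rows of the variable are uncovered, whereas setting it by majority gives up at most $\min\{s,t\}\le st$ clauses. A solution of value $z$ thus yields an assignment satisfying at least $z-4n$ clauses. Since at least $2n/3$ clauses can always be satisfied, this is an L-reduction. ■

## 3 Rounding the linear relaxation

Negative correlation bounds the probability of missing a row by $\prod_{j\in A_{im}}(1-x_{jm})$. When $x_m(A_{im})=1$ this can be arbitrarily close to $1/e$, however small $K_m$ is. To exploit the number of facilities we use a distribution of maximum-entropy form.

Such distributions were used for matchings by Asadpour and Saberi [3], and for spanning trees in [2, 18]. Fitting them by multiplicative updates follows [2]. Writing a count as a sum of independent Bernoulli variables through stable polynomials follows [5, 18], and Gurvits [14] applied stable polynomials to bipartite matchings.

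### 3.1 The entropy algorithm

First add $d=\sum_jb_j-\sum_mK_m$ dummy modes, each with one facility and no rows. If $d>0$, extend a fractional solution $x$ by giving each dummy mode the amount $(b_j-\sum_mx_{jm})/d$ of site $j$. All Constraints (1d) become equalities.

Let $\Omega$ be the set of feasible binary matrices of the extended instance, and let $N$ be the number of *cells* $c=(j,m)$. For positive weights $\lambda_c$, define a distribution on $\Omega$ by
$$\mu_\lambda(X)=\frac{\lambda^X}{Z(\lambda)},\qquad \lambda^X=\prod_c\lambda_c^{X_c},\qquad Z(\lambda)=\sum_{X\in\Omega}\lambda^X,$$
and let $\pi_c=\Pr_{\mu_\lambda}[X_c=1]$.

We use the following result of Jerrum, Sinclair and Vigoda [15]. Given a bipartite graph with positive rational edge weights and at least one perfect matching, one can sample a perfect matching with probability proportional to the product of its weights, up to total variation distance $\zeta$. The time is polynomial in the input length and $1/\zeta$.

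Tutte's classical gadget turns this into a sampler for $\mu_\lambda$. Take $b_j$ copies of each site and $K_m$ copies of each mode. For each cell $c=(j,m)$, take two vertices $c^-,c^+$ joined by an edge of weight one. Join $c^-$ to the copies of $j$ with weight $\lambda_c$, and $c^+$ to the copies of $m$ with weight one. This graph is bipartite. A perfect matching defines $X\in\Omega$ by setting $X_c=0$ exactly when it uses $c^-c^+$. Each $X$ comes from $\prod_jb_j!\prod_mK_m!$ matchings, all of weight $\lambda^X$.

Algorithm *Entropy* (Figure 1) raises the weights until the marginals nearly dominate $x$, and then draws one sample.

> **Algorithm** *Entropy*$(x,\varepsilon)$
> 1. Add the dummy modes. Set $\sigma:=\varepsilon/(5|J|)$ and $\lambda_c:=1$ for all $c$.
> 2. Repeat at most $\lceil 2N/\sigma^2\rceil$ times:
>    * estimate every $\pi_c$ within $\sigma$ by sampling;
>    * if every estimate is at least $x_c-2\sigma$, go to Step 3;
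>    * otherwise multiply $\lambda_c$ by $1+\sigma$ for one cell that fails the test.
> 3. Sample $X\in\Omega$ within distance $\sigma$ of $\mu_\lambda$. Return it without the dummy modes.

Figure 1: Pseudocode of Algorithm *Entropy*.

### 3.2 Approximation results

**Lemma 1** *Let $X$ have distribution $\mu_\lambda$. For every mode $m$ and every $A\subseteq J$,*
$$\Pr[X_m(A)=0]\le\left(1-\frac{\pi_m(A)}{K_m}\right)^{K_m}.$$

**Proof.** A real polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. Products of stable polynomials are stable. Each of the following operations gives a stable or zero polynomial [19, Lemma 2.4]: scaling a variable by a positive number, identifying variables, differentiating, and substituting a real number for a variable. The same then holds for extracting the coefficient of a power of a variable. In particular, the elementary symmetric polynomial $s_b(t_1,\dots,t_k)$, $b\le k$, is stable, being a coefficient of $\prod_l(t+t_l)$.

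Take a variable $u_j$ for each site and a variable $t_n$ for each mode $n\ne m$. The polynomial
$$\prod_{j\in J}s_{b_j}\big(\lambda_{jm}u_j,\ (\lambda_{jn}t_n)_{n\ne m}\big)$$
is stable, and it enumerates the binary matrices with site sums $b_j$. Extract the coefficient of $\prod_{n\ne m}t_n^{K_n}$. Since $\sum_jb_j=\sum_nK_n$, this also forces mode $m$ to have $K_m$ facilities. Therefore
$$\sum_{X\in\Omega}\lambda^X\prod_ju_j^{X_{jm}}$$
is stable.

Set $u_j=t$ on $A$ and $u_j=1$ elsewhere. It follows that the polynomial $\mathbb E[t^{X_m(A)}]$ has only real roots. It has nonnegative coefficients, degree at most $K_m$, and value one at $t=1$. Hence
$$\mathbb E[t^{X_m(A)}]=\prod_{k=1}^{K_m}(1-q_k+q_kt)\qquad\text{for some }q_k\in[0,1].$$
Differentiating at $t=1$ gives $\sum_kq_k=\pi_m(A)$. Now set $t=0$ and apply the arithmetic-geometric mean inequality. ■

**Lemma 2** *Let $(x,y)$ be a rational feasible solution of the linear relaxation, and let $\varepsilon\in(0,1)$ be rational. Algorithm* Entropy *runs in time polynomial in its input length and $1/\varepsilon$. It returns a feasible $X$ such that, for all cells and rows,*
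$$\Pr[X_{jm}=1]\ge x_{jm}-\varepsilon,\qquad \Pr[X\text{ covers }(i,m)]\ge\gamma_{K_m}y_{im}-\varepsilon .$$

**Proof.** The number of iterations and the lengths of the weights are polynomial. By Hoeffding's inequality, polynomially many samples make all the estimates accurate with probability at least $1-\sigma$. Suppose that they are, and consider
$$H(\lambda)=\ln Z(\lambda)-\sum_cx_c\ln\lambda_c .$$
Since $x$ is in the convex hull of $\Omega$, some $X\in\Omega$ has $\ln\lambda^X\ge\sum_cx_c\ln\lambda_c$. Thus $H\ge0$. Initially $H\le N\ln2$. An updated cell has $\pi_c<x_c-\sigma$, so the update changes $H$ by
$$\ln(1+\sigma\pi_c)-x_c\ln(1+\sigma)\le\sigma(x_c-\sigma)-x_c\left(\sigma-\frac{\sigma^2}2\right)\le-\frac{\sigma^2}2 .$$
There are therefore fewer than $2N/\sigma^2$ updates, and Step 2 ends with $\pi_c\ge x_c-3\sigma$ for all $c$. In particular, $\pi_m(A_{im})\ge y_{im}-3\sigma|J|$.

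The function $\varphi(t)=1-(1-t/K_m)^{K_m}$ is increasing, concave and 1-Lipschitz on $[0,K_m]$, with $\varphi(0)=0$ and $\varphi(1)=\gamma_{K_m}$. By Lemma 1, a sample of $\mu_\lambda$ covers $(i,m)$ with probability at least
$$\varphi(y_{im})-3\sigma|J|\ge\gamma_{K_m}y_{im}-3\sigma|J|.$$
Inaccurate estimates and the last sampling step together cost at most $2\sigma$. Both claims follow from $3\sigma|J|+2\sigma\le\varepsilon$. ■

We remove the error $\varepsilon$ by guessing one facility, in the manner of partial enumeration [17].

**Theorem 1** *Every feasible instance of the* MM-CLP *satisfies $z^*\ge\gamma_Kz_{LP}$. Moreover, a randomized algorithm with expected running time polynomial in $L$ always returns a feasible solution of value at least*
$$\left[1-\left(1-\frac1K\right)^K\right]z^*.$$

**Proof.** A row with $y_{im}>0$ in a fractional solution is covered by some feasible integer solution, so its weight is at most $z^*$. Summing Lemma 2 over these rows, for an optimal $(x,y)$, gives
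$$z^*\ge\mathbb E[z]\ge\gamma_Kz_{LP}-\varepsilon|I||M|z^*.$$
Letting $\varepsilon\to0$ proves the first claim.

For $K=1$ the problem is a transportation problem and is solved exactly. Let $K\ge2$, so that $1-\gamma_K\ge1/4$, and put $F=\sum_mK_m$. For a cell $c$, let $v_c$ be the weight covered by the single facility $c$. Let $z_c$ be the optimum of the linear relaxation with $x_c=1$, and discard the cells for which this is infeasible. Compute
$$U=\max_c\ \min\{z_c,\ Fv_c\}.$$
An optimal solution contains a cell with $v_c\ge z^*/F$, and this cell has $z_c\ge z^*$. Hence $U\ge z^*$. We may assume $U>0$.

Take a cell $c$ attaining $U$, and run *Entropy* on the corresponding fractional optimum with $\varepsilon=1/(8F|I||M|)$. By Lemma 2, each row covered by $c$ is covered with probability at least $1-\varepsilon$. Therefore
$$\mathbb E[z]\ge v_c+\gamma_K(z_c-v_c)-\varepsilon|I||M|z^*\ge\gamma_KU+\frac U{4F}-\frac U{8F}.$$
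Since $z\le z^*\le U$, the event $z\ge\gamma_KU$ has probability at least $1/(8F)$. We repeat the run until it occurs. ■

**Remark 1** *The ratio $\gamma_K$ to the linear relaxation is best possible for every $K$ and every number of modes.*

To see this, adapt the usual single-mode example. Take $q\ge|M|$, $|J|=qK$, $b_j=1$ and $K_m=K$, and give each mode one unit row for every $q$-subset of $J$. The solution $x_{jm}=1/q$ covers all rows fractionally. Every integer solution covers the fraction $1-\binom{qK-q}{K}\big/\binom{qK}{K}$, which tends to $\gamma_K$ as $q\to\infty$.

## 4 Rounding the configuration relaxation

By Remark 1, an improvement independent of $K$ needs a stronger upper bound than $z_{LP}$. We work under the following assumption.

**Definition 1** *Spare-site assumption: $\sum_{m\in M}K_m\le|J|$.*

It holds for all feasible instances with $b_j=1$. It also holds for the "$\le$" version after the reduction of Section 2. Under it, a solution with too few facilities can be completed on empty sites, so we may treat (1c) as an inequality.

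We then replace each site by $b_j$ identical sites of capacity one. The optimum does not change, because a mode that takes two copies of a site can discard one. In this section $J$ denotes the new set of sites.

A *configuration* of mode $m$ is a set $T\subseteq J$ with $|T|\le K_m$. Let $w_m(T)$ be the weight that it covers in mode $m$. The *configuration relaxation* is
$$\max\Big\{\sum_{m,T}w_m(T)p_{mT}\ :\ \sum_Tp_{mT}=1\ \ \forall m,\quad\sum_m\sum_{T\ni j}p_{mT}\le1\ \ \forall j,\quad p\ge0\Big\}.\tag{2}$$
Its optimum is at least $z^*$ and can be computed in time $L^{O(K)}$. We view a solution as a family of independent random configurations $T_m$, with marginals $x_{jm}=\Pr[j\in T_m]$.

We also use *dependent rounding* [13]. Given $x\ge0$ with $\sum_mx_{jm}\le1$ and $x_m(J)\le K_m$, it returns in polynomial time a random binary $X$ satisfying the same constraints and
$$\Pr[X_m(A)=0]\le\prod_{j\in A}(1-x_{jm})\qquad\text{for all }m\text{ and }A\subseteq J.\tag{3}$$

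### 4.1 The configuration algorithm

As in Feige and Vondrák [11], we sample configurations, resolve conflicts site by site, and combine several roundings that cannot all be tight. The additional difficulty is to respect bounds $K_m$ of very different sizes. Fix
$$\tau=\frac1{200},\qquad\eta=\tau^4,\qquad\alpha=1-\frac1e .$$

A solution of (2) is *light* if $x_{jm}\le\eta$ for all $j,m$ and $\sum_mx_{jm}=1$ for all $j$. The *light part* of a solution is built in two steps. First, delete from the configurations of each mode $m$ all sites with $x_{jm}>\eta$. Then, if site $j$ has unused capacity $s$, add $1/\eta$ dummy modes with one facility and no rows. Each of them chooses $\{j\}$ with probability $\eta s$, and $\emptyset$ otherwise.

In a light solution, call a set $T$ *large for mode $n$* if $x_n(T)>\tau^3K_n$, and define
$$\beta_{jm}=\sum_n\Pr[\,j\in T_n\text{ and }T_n\text{ is large for }m\,]\in[0,1].$$
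Two facts will be used.

* **(F1)** If a configuration $T$ of $m$ is large for $n$, then $K_m>K_n$. Indeed, $\tau^3K_n<x_n(T)\le\tau^4K_m$.
* **(F2)** $\Pr[T_m\text{ is large for }n]\le\tau$. This is Markov's inequality, since $\mathbb E[x_n(T_m)]=\sum_jx_{jm}x_{jn}\le\tau^4K_n$.

The algorithm is given in Figure 2. By (F1), the exception in *Contend* is well defined. All three procedures respect the capacities and open at most $K_m$ facilities of each mode.

> **Algorithm** *Config*
>
> Solve (2). Apply *Plain* to the optimal solution, and *Contend* and *Lead* to its light part. Drop the dummy modes, and return the best of the three results, completed on empty sites of the original instance.
>
> *Plain.* Apply dependent rounding to $x$.
>
> *Contend.* Every mode $m$ requests the sites of $T_m$. A requested site goes to a uniformly random requester, with one exception: if it has exactly two requesters $m,n$ and $T_m$ is large for $n$, it goes to $n$.
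>
> *Lead.*
> 1. Each mode independently becomes a *leader* with probability $\tau$, and a *follower* otherwise.
> 2. Every leader $n$ requests the sites of $T_n$. A requested site goes to any one of its requesters. The other sites are *free*.
> 3. Set $\tilde x_{jm}:=(1+\tau(1-\beta_{jm}))x_{jm}$ if $j$ is free and $m$ is a follower, and $\tilde x_{jm}:=0$ otherwise.
> 4. Set $\ell_j:=\sum_m\tilde x_{jm}$, $\ell'_m:=\tilde x_m(J)/K_m$ and $\hat x_{jm}:=\tilde x_{jm}/\max\{1,\ell_j,\ell'_m\}$.
> 5. Place the followers by dependent rounding of $\hat x$.

Figure 2: Pseudocode of Algorithm *Config*.

In *Lead*, the leaders keep almost all of their value. The followers lose some sites, and Step 3 reinvests the budget thus released. A follower can rely on this budget only if it is released in small pieces, which explains the term $\beta_{jm}$. Large configurations therefore hurt the modes with few facilities. We show that their owners enjoy a compensating advantage, which *Contend* hands back to the smaller modes.

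### 4.2 Approximation results

For the next three lemmas, fix a light solution and a row of mode $m$ with covering set $A$, such that
$$y=\Pr[T_m\cap A\ne\emptyset]\ge\tfrac12 .$$
Let $T$ be distributed as $T_m$ conditioned on meeting $A$, and let $r$ be the first site of $T\cap A$ in a fixed order. Define
$$\rho_j=\Pr[r=j],\qquad\rho^n_j=\Pr[r=j\text{ and }T\text{ is large for }n],$$
$$B=\sum_j\rho_j\beta_{jm},\qquad C=\sum_n\sum_j\rho^n_jx_{jn}.$$
Then $\rho(A)=1$ and $y\rho_j\le x_{jm}$. At site $r$, the quantity $B$ measures the rivals whose configurations are large for $m$, and $C$ those for which $T$ is large.

**Lemma 3** *We have $B+C\le1$ and $\ \sum_n\mathbb E[\rho(T_n)^2]\le1-C+2\tau$.*

**Proof.** By (F1),
$$B\le\sum_j\rho_j\sum_{n:K_n>K_m}x_{jn},\qquad C\le\sum_j\rho_j\sum_{n:K_n<K_m}x_{jn},$$
which gives the first claim. By (F2), $\rho^n(J)\le\tau/y\le2\tau$. For every set $T'$, since $\rho(T')\le1$,
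$$\rho(T')^2=\rho(T')\rho^n(T')+\rho(T')\big(\rho(T')-\rho^n(T')\big)\le2\tau\rho(T')+\rho(T')-\rho^n(T').$$
Put $T'=T_n$, take expectations and sum over $n$. The second claim follows from $\sum_n\mathbb E[\rho(T_n)]=1$ and $\sum_n\mathbb E[\rho^n(T_n)]=C$. ■

**Lemma 4** Contend *covers the row with probability at least*
$$y\left(\alpha+\frac{B-C}{2e}-2\eta\right).$$

**Proof.** Condition on a value $T$ of $T_m$ that meets $A$, and let $j$ be the first site of $T\cap A$. We have $\ln(1-s)\ge-s-s^2$ on $[0,1/2]$, and $\sum_nx_{jn}^2\le\eta$. So for $t\in[0,1]$ and any set $M'$ of modes,
$$\prod_{n\in M'}(1-tx_{jn})\ge e^{-t-\eta}\ge e^{-t}-\eta .\tag{4}$$
Let $Y$ be the number of other modes requesting $j$. Without the exception, $m$ would win $j$ with probability
$$\mathbb E\left[\frac1{1+Y}\right]=\int_0^1\prod_{n\ne m}(1-tx_{jn})\,dt\ge\alpha-\eta .$$

The exception matters only when $m$ has a single rival $n$. It adds $1/2$ to the winning probability if $T_n$ is large for $m$, and subtracts $1/2$ if $T$ is large for $n$. The probability that no mode other than $m,n$ requests $j$ is at least $1/e-\eta$ by (4), and at most $e^{-1+2\eta}\le1/e+\eta$. Thus $m$ wins $j$ with probability at least
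$$\alpha-\eta+\frac12\left(\frac1e-\eta\right)\beta_{jm}-\frac12\left(\frac1e+\eta\right)\sum_{n:\,T\text{ large for }n}x_{jn}.$$
Average over $T$ and use $B+C\le1$. ■

**Lemma 5** *Let $u=B+(e-2)(1-C)$.* Lead *covers the row with probability at least*
$$y\left(\alpha+\frac\tau e(1-u)-5\tau^2\right).$$

**Proof.** Any given site is requested by a leader other than $m$ with probability at most $\tau$. So if $m$ is a leader, the row is covered with probability at least $y(1-\tau)$.

From now on, condition on $m$ being a follower. Write $o_j=(\ell_j-1)^+$ and $o'=(\ell'_m-1)^+$. We use the inequality $\mathbb E[(\mathbb E Y-Y)^+]\le\frac12\sqrt{\operatorname{Var}Y}$.

*Overflow of a site.* Let $Q_j$ be the sum of $x_{jn}$ over the leaders $n$. Then $\ell_j\le(1+\tau)(1-Q_j)$, so $o_j\le(\tau-Q_j)^+$. Since $\mathbb E[Q_j]\ge\tau-\tau\eta$ and $\operatorname{Var}Q_j\le\tau\eta$,
$$\mathbb E[o_j]\le\tau^5+\tfrac12\tau^{5/2}\le0.04\,\tau^2.\tag{5}$$

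*Overflow of the mode.* Let $G=\tau\sum_j(1-\beta_{jm})x_{jm}$, and let $N_j$ be the number of leaders requesting $j$. Let $R$ be the sum of $x_m(T_n)$ over the leaders $n$ whose configuration is not large for $m$. As $R\le\sum_jx_{jm}N_j$, the requested sites carry $x_m$-mass at least $R-\sum_jx_{jm}(N_j-1)^+$. Hence
$$K_m\ell'_m\le K_m+G-R+\sum_jx_{jm}(N_j-1)^+ .$$
Here $\mathbb E[(N_j-1)^+]\le\mathbb E\binom{N_j}2\le\tau^2/2$. Moreover,
$$\mathbb E[R]=\tau\sum_jx_{jm}(1-x_{jm}-\beta_{jm})\ge G-\tau\eta K_m .$$
The variable $R$ is a sum of independent terms in $[0,\tau^3K_m]$, so $\operatorname{Var}R\le\tau^3K_m\mathbb E[R]\le\tau^4K_m^2$. It follows that
$$\mathbb E[o']\le\tau^5+\tfrac12\tau^2+\tfrac12\tau^2.\tag{6}$$

*Coverage of the row.* Put $S=\sum_{j:\rho_j>0}\rho_j\hat x_{jm}/x_{jm}$, so that $\hat x_m(A)\ge yS$. By (3) and concavity, Step 5 covers the row with probability at least
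$$1-e^{-yS}\ge y(1-e^{-S}).$$
Let $D\in[0,1]$ be the $\rho$-mass of the requested sites. Since $1/\max\{1,\ell_j,\ell'_m\}\ge1-o_j-o'$, we have $S\ge S_0-\Delta$, where
$$S_0=1+\tau(1-B)-D,\qquad\Delta=\tau D+(1+\tau)\sum_j\rho_j(o_j+o').$$
Both $S$ and $S_0$ are nonnegative, so $e^{-S}\le e^{-S_0}+\Delta$. By (5), (6) and $\mathbb E[D]\le\tau$, we have $\mathbb E[\Delta]\le2.1\,\tau^2$.

Next, $D$ is at most the sum of $\rho(T_n)$ over the leaders. Independence, the inequality $e^t\le1+t+(e-2)t^2$ on $[0,1]$, and Lemma 3 give
$$\mathbb E[e^D]\le\prod_{n\ne m}\Big(1+\tau\,\mathbb E\big[e^{\rho(T_n)}-1\big]\Big)\le\exp\big(\tau+\tau(e-2)(1-C+2\tau)\big).$$
Thus $\mathbb E[e^{-S_0}]\le e^{v-1}$, where $v=\tau u+2(e-2)\tau^2$. Since $0\le u\le e-1$, we have $0\le v\le1.73\,\tau$. The same inequality for $e^t$ yields
$$\mathbb E[e^{-S_0}]\le\frac{1+\tau u}e+1.4\,\tau^2 .$$
As a follower, $m$ therefore covers the row with probability at least $y(\alpha-\tau u/e-3.5\tau^2)$. Combining the two roles,
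$$\tau(1-\tau)+(1-\tau)\left(\alpha-\frac{\tau u}e-3.5\tau^2\right)\ge\alpha+\frac\tau e(1-u)-5\tau^2 .\qquad■$$

**Theorem 2** *Under the spare-site assumption, Algorithm* Config *runs in time $L^{O(K)}$ and returns a feasible solution of the* MM-CLP *with expected value at least*
$$\left(1-\frac1e+10^{-15}\right)z^*.$$

**Proof.** All steps other than solving (2) take time polynomial in the size of the instance and of the solution of (2). The best of the three results is at least as good as a random choice among them, so we analyze such a choice.

Let $\theta=(e-1)\tau$. Let *Mix* run *Lead* with probability $1/(1+\theta)$, and *Contend* otherwise. For a row as in Lemmas 3–5,
$$\frac\tau e(1-u)+\theta\,\frac{B-C}{2e}=\frac{\tau(3-e)}e\left(1-\frac{B+C}2\right)\ge\frac{\tau(3-e)}{2e}.$$
With $\tau=1/200$ we have
$$\frac1{1+\theta}\left(\frac{\tau(3-e)}{2e}-5\tau^2-2\eta\theta\right)>10^{-4}=:\delta_0 .$$
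Hence, if the light part covers a row with probability $y'\ge1/2$, then *Mix* covers it with probability at least $(\alpha+\delta_0)y'$.

Now let $x$ denote the marginals of the optimal solution of (2). Fix any row, of mode $m$ and with covering set $A$. Let $y$ and $y'$ be its covering probabilities in the optimal solution and in the light part, and put $h=y-y'\ge0$. Then $x_m(A)\ge y$, and the sites of $A$ with $x_{jm}>\eta$ have total mass at least $h$. By (3) and $1-s\le e^{-s-s^2/2}$, *Plain* covers the row with probability
$$P\ge1-e^{-y-\eta h/2}\ge1-e^{-y}+\frac{\eta h}6\ge\alpha y+4qh,\qquad\text{where }q=\frac\eta{24}.\tag{7}$$
Run *Mix* with probability $q$ and *Plain* otherwise. There are two cases.

*Case $y'\ge1/2$.* The row is covered with probability at least
$$(1-q)(\alpha y+4qh)+q(\alpha+\delta_0)(y-h)\ge(\alpha+q\delta_0)y .$$

*Case $y'<1/2$.* If $y\le3/4$, then $P\ge1-e^{-y}\ge0.7y$. If $y>3/4$, then $h>1/4$ and (7) gives $P\ge\alpha y+q$. Either way $P\ge(\alpha+q)y$, and the row is covered with probability at least
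$$(1-q)(\alpha+q)y\ge(\alpha+q\delta_0)y .$$

The weighted sum of the values $y$ over all rows is the optimum of (2), which is at least $z^*$. Finally, $q\delta_0=10^{-4}/(24\cdot200^4)>10^{-15}$. ■

**Remark 2** *The exponent $O(K)$ arises only from solving (2).*

The separation problem for the dual of (2) involves one mode at a time: given prices on the sites, choose at most $K_m$ of them so as to maximize covered weight minus price. On any class of instances where this is solvable in polynomial time, the ellipsoid method solves (2), and Theorem 2 holds in polynomial time for unbounded $K$.

## 5 Conclusion

Competition among modes for sites does not worsen the integrality gap of the covering model. The gap is $1-(1-1/K)^K$ for any number of modes, and this factor is attained against the optimum in expected polynomial time. When there are at least as many sites as facilities, the configuration relaxation gives an absolute improvement over $1-1/e$ in time $L^{O(K)}$.

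We have not optimized the constant of Theorem 2, and the true gap of (2) may be considerably better. We do not know whether Theorem 1 can be derandomized, or whether the spare-site assumption can be dropped. The exact approximability for fixed $K$ is open even for $K=2$.
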